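# How much does equilibrium play reveal about a large game? A $1/\log^* n$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer sees Nash equilibria of an $n$-player entry game in $l$ markets with independent, observed payoff shifters. She knows that the unobserved perturbations have size at most $\delta$, and knows nothing about equilibrium selection. We determine the worst-case diameter of the set of games consistent with her observations, measured by the average payoff discrepancy at the observed equilibria. Over all binary-action polymatrix games with bounded payoffs, the diameter is $2\delta+\Theta(1/\log^* n)$ whenever $\log^2 n\le l\le \exp(n^{1-3/\log^* n})$. Here $\log^*$ is the iterated logarithm. The upper bound is attained by linear programming, and assumes neither sparsity nor weak interactions. The $1/\log^* n$ lower bound applies to every estimator, even when a single scalar is unknown. The same rate holds under random shocks of unknown distribution, and for finitely parametrized games observed in a single market.

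## 1 Introduction

This paper asks how accurately the payoffs of a complete-information game with many players can be recovered from equilibrium play. Ziani, Chandrasekaran and Ligett [23] showed that when the unobserved perturbations lie in a known tractable convex set, so do the games consistent with the observations. For payoff shifters, the standard source of variation in empirical work, they studied the size of the consistent set only by simulation.

The classical reason to expect a small set is *identification at infinity*. In a market where the shifters give all of a player's rivals a dominant action, that player faces a single-agent problem. With $n$ players, one waits exponentially long for such a market. In the other markets, the rivals' actions can respond to the player's own shifter, both through best responses and through the choice among exponentially many equilibria.

We show that equilibrium selection can never hide the payoffs of a fixed fraction of the players, whatever the interaction network. We also show that it can delay their recovery enormously. To guarantee accuracy $\varepsilon$ for all $n$, it suffices to observe $F(\varepsilon)\log n$ markets, and the smallest such $F(\varepsilon)$ is a tower of twos of height $\Theta(1/\varepsilon)$.

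### 1.1 Summary of results

We consider games in which each player's gain from entering is bounded by $1$ and is a sum of pairwise effects. The network and the signs and sizes of the effects are unknown. Two games are compared by the average difference between the gains they assign at the observed equilibria (Section 2).

Our first main result (Section 3, Theorem 1) is that, with high probability over the shifters, the consistent set has diameter at most
$$2\delta+\frac{C}{\log^*(l/\log n)}.$$
This holds simultaneously for all underlying games, perturbations and selection rules. A consistent game is found by linear programming. If each player's total influence on the others is also bounded, the individual strategic effects are recovered at the same rate, on average over players.

Our second main result (Section 4, Theorem 2) is a matching lower bound. We construct a competitive entry game and a rule for selecting pure equilibria under which half of the players almost never come within $c/\log^* n$ of indifference. Together with two elementary bounds, this gives the following picture.

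| Number of markets | Worst-case diameter |
|---|---|
| $l\le\frac12\log n$ | $\Theta(1)$ |
| $\log^2 n\le l\le\exp(n^{1-3/\log^* n})$ | $2\delta+\Theta(1/\log^* n)$ |
| $l\ge e^{Cn}$ | $2\delta+O(2^{-n})$ |

Two features of Theorem 1 are necessary (Section 4.3). The error for a single player can stay constant for $e^{cn}$ markets. So can the average error, if correlated equilibria are observed in place of Nash equilibria.

Section 5 treats unobserved random shocks with unknown median-zero distributions, parametric families observed in as little as one market, and games with more than two actions. Our estimator for random shocks is efficient for families of fixed dimension. We do not know an efficient one for the unrestricted class.

### 1.2 Related work

Entry games with unrestricted selection are studied by Tamer [22] and Ciliberto and Tamer [7], who obtain point identification from shifters with large support; see also [3]. Beresteanu, Molchanov and Molinari [5] characterize the sharp identified set. These results concern a fixed number of players. Even with two players, the strategic effects can have zero semiparametric information [12].

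Work on many players usually imposes structure. Menzel [19] considers payoffs that depend on aggregates. Leung [16] considers sparse networks, with conditions on interaction strength and selection that give weak dependence. Graham and Pelican [10] compute likelihoods for supermodular games with a specified selection rule. Li and Zhao [17] derive bounds from subnetworks. We know of no earlier recovery guarantee that covers all bounded pairwise interactions and all selection rules with subexponentially many markets.

The closest work is [23]. We take from it the shifter observation model, the set-based description of perturbations, and the diameter as the quantity of interest. There are three differences.

- Its diameter bounds assume that equilibrium payoffs are observed. We observe no payoffs, and recover the equilibrium gains.
- Its diameter is a maximum over all payoff entries. Ours is an average.
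- It allows correlated equilibria. We require Nash equilibria, pure or mixed.

Proposition 2 shows that the last two changes cannot be avoided in large games.

In computer science, Kuleshov and Schrijvers [14] compute succinct games that rationalize given equilibria. Honorio and Ortiz [11] and Ghoshal and Honorio [8] learn the set of pure equilibria of one fixed game from noisy samples of that set. Barbara et al. [4] give minimax rates for estimating the feasible payoff set of a bimatrix game, which need not be small. A useful contrast is the Ising model. Under the same bound on the coefficients as ours, it is learnable from $\mathrm{poly}(1/\varepsilon)\log n$ samples [13].

Several proof ideas are borrowed. Choosing a scale by the pigeonhole principle comes from strong regularity lemmas [1]. Our compression step combines Maurey's sampling argument [21] with the idea of enumerating the values of a small sample of variables [2]. The prototype of a tower-type lower bound is due to Gowers [9]. The stages of our construction resemble the rounds of parallel load balancing [15]. Section 5.1 uses Manski's median restriction [18] and estimation by pairwise tests [6].

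## 2 Model and setting

Logarithms are in base $2$, and $\log^* x$ is the number of times one must apply $\log$ to $x$ to reach a value at most $1$. Throughout, $n\ge2$.

### 2.1 Players' behavior

Each player $i\in[n]$ enters ($+1$) or stays out ($-1$). A mixed strategy is identified with its mean $\sigma_i\in[-1,1]$. Staying out pays $0$, and entering pays
$$G_i(\sigma)=\alpha_i+\sum_{j\ne i}\Delta_{ij}\sigma_j .$$
Let $\mathcal G_n$ be the set of games $G=(\alpha,\Delta)$ with $|\alpha_i|+\sum_j|\Delta_{ij}|\le1$ for every $i$. Up to strategic equivalence, these are exactly the binary-action polymatrix games whose gains lie in $[-1,1]$.

**Definition 1.** For $b\in\mathbb R^n$, a profile $\sigma$ is a *Nash equilibrium of $G+b$* if $\sigma_i=1$ whenever $G_i(\sigma)+b_i>0$, and $\sigma_i=-1$ whenever $G_i(\sigma)+b_i<0$.

### 2.2 Observation model

In market $k\in[l]$, the players play a Nash equilibrium $\sigma^k$ of $G+\beta^k+\xi^k$. The observer sees the shifter $\beta^k$ and the equilibrium $\sigma^k$. When equilibria are pure, this is one action profile per market.

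**Assumption 1.** The $\beta_i^k$ are i.i.d., with a density that is at most $f_1$ everywhere and at least $f_0>0$ on $[-3,3]$.

The shifters may have bounded support. Either action of any one player is dominant with constant probability.

### 2.3 Observer's knowledge about the perturbations

**Assumption 2.** The observer knows a number $\delta\in[0,1/4]$ such that $|\xi_i^k|\le\delta$ for all $i,k$.

The perturbations and the selected equilibria may depend on the shifters of all markets. A perturbation that varies with the rivals' actions matters at a Nash equilibrium only through its expectation. So Assumption 2 covers the maximum-distance perturbations of entry payoffs used in [23].

### 2.4 Consistent games

**Definition 2.** The *consistent set* $\mathcal S(\delta)$ consists of the games $G\in\mathcal G_n$ for which there are $\xi^1,\dots,\xi^l\in[-\delta,\delta]^n$ such that each $\sigma^k$ is a Nash equilibrium of $G+\beta^k+\xi^k$.

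Equivalently, $G_i(\sigma^k)+\beta_i^k\ge-\delta$ whenever $\sigma_i^k>-1$, and $G_i(\sigma^k)+\beta_i^k\le\delta$ whenever $\sigma_i^k<1$. Thus $\mathcal S(\delta)$ contains the underlying game, and one can optimize over it with a linear program of polynomial size.

**Definition 3.** The *distance* between two games is
$$\rho(G,G')=\frac1{nl}\sum_{i,k}|G_i(\sigma^k)-G_i'(\sigma^k)|.$$
The *diameter* of $\mathcal S(\delta)$ is the largest distance between two of its members.

## 3 Consistent games with payoff shifters: when is the diameter small?

**Theorem 1.** *There is a constant $C$, depending only on $f_0$, with the following property. Let $l>\log n$. With probability at least $1-e^{-\sqrt l}$ over the shifters, for every choice of $\sigma^1,\dots,\sigma^l$ and all $G,G'\in\mathcal S(\delta)$,*
$$\rho(G,G')\le2\delta+\frac{C}{\log^*(l/\log n)}.$$
*If the columns of $\Delta$ and $\Delta'$ have $\ell_1$ norm at most $\Lambda$, the same bound holds for $\frac1n\sum_i\max_j|\Delta_{ij}-\Delta'_{ij}|$, with $C$ depending also on $\Lambda$.*

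The column condition holds with $\Lambda=1$ for exact potential games, since their $\Delta$ is symmetric.

The proof divides a player's rivals into three groups. The *local* rivals are few, so the shifters force their actions reasonably often. The *intermediate* rivals have little total effect. The effect of the *global* rivals can be computed approximately, for most players at once, from the actions of a very small set of players. That effect therefore carries too little information to be tailored to the individual shifters.

### 3.1 A short description of the disagreement between two games

Let $T$ be a sufficiently large integer and put $\varepsilon=1/T$. Define
$$K_0=T,\qquad s_t=2^{2^{K_t}},\qquad K_{t+1}=s_t^2 .$$

**Definition 4.** A *template of level $t$* consists of:

- sets $N_i\subseteq[n]\setminus\{i\}$ of size at most $2K_t$, with each player belonging to at most $K_t^2$ of them;
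- a set $A\subseteq[n]\times[l]$ with $|A|\ge\varepsilon nl$;
- for each $(i,k)\in A$, a pattern $z_i^k\in\{\pm1\}^{N_i}$, a threshold $\theta_i^k\in[-1,1]$ and a sign $\omega_i^k\in\{\pm1\}$.

For $z\in\{\pm1\}^{N_i}$, write $\sigma^k[z]$ for $\sigma^k$ with its coordinates in $N_i$ replaced by $z$. The template *separates* $(G,G')$ at $(i,k)\in A$ if
$$\omega_i^k\big(G_i(\sigma^k[z_i^k])-\theta_i^k\big)\ge\delta+2\varepsilon
\quad\text{and}\quad
\omega_i^k\big(\theta_i^k-G_i'(\sigma^k[z_i^k])\big)\ge\delta+2\varepsilon. \tag{1}$$

The next lemma is deterministic, and holds for any $\delta\ge0$.

**Lemma 1.** *Suppose $l\ge K_T\log n$. For $0\le t<T$ there is a family $\mathcal T_t$ of templates of level $t$, depending only on $n,l,T,\delta$, with*
$$\log|\mathcal T_t|=O\!\left(nl\,\frac{\log s_t}{s_t}\right),$$
*such that the following holds. Let $G,G'\in\mathcal G_n$ and $\sigma^1,\dots,\sigma^l\in[-1,1]^n$ satisfy one of these conditions:*

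*(a) $\rho(G,G')>2\delta+20\varepsilon$;*

*(b) the columns of $\Delta,\Delta'$ have $\ell_1$ norm at most $T/2$, and $\frac1n\sum_i\max_j|\Delta_{ij}-\Delta'_{ij}|>2\delta+20\varepsilon$.*

*Then for some $t$, a template in $\mathcal T_t$ separates $(G,G')$ at all but at most $s_t^{-1/4}nl$ pairs of its set $A$.*

*Proof.* **Step 1: choosing the level.** Put $M_{ij}=|\Delta_{ij}|+|\Delta'_{ij}|$ and $\kappa_j=\sum_iM_{ij}$. Each row of $M$ sums to at most $2$. For entries with $M_{ij}>0$, let
$$\lambda_{ij}=\max(1/M_{ij},\ \kappa_j).$$
The total mass of $M$ is at most $2n$. So for some $t<T$, the entries with $K_t<\lambda_{ij}\le K_{t+1}$ have mass at most $2\varepsilon n$. Fix this $t$ and write $K=K_t$, $s=s_t$.

Call an entry *local* if $\lambda_{ij}\le K$, *global* if $\lambda_{ij}>s^2$, and *intermediate* otherwise. Let $N_i$ index the local entries of row $i$. A local entry is at least $1/K$ and lies in a column of mass at most $K$. Hence $|N_i|\le2K$, and each $j$ lies in at most $K^2$ of these sets.

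Let $r_i$ be the intermediate mass of row $i$, and let $\bar r_i$ be $r_i$ rounded up to a multiple of $\varepsilon$. Then $\sum_ir_i\le2\varepsilon n$ and $\sum_i\bar r_i\le3\varepsilon n$.

**Step 2: sampling the global entries.** Draw independent uniform variables $U_j\in[0,1]$, one for each column. Put $q_{ij}=\min(1,sM_{ij})$. Keep a global entry $(i,j)$ if $U_j\le q_{ij}$, and give it the coefficients $\Delta_{ij}/q_{ij}$ and $\Delta'_{ij}/q_{ij}$. These lie in $[-1,1]$. Let $J$ be the set of columns that contain a kept entry. We bound three expectations.

- The expected number of kept entries is at most $2sn$.
- At most $2n/s^2$ columns have $\kappa_j>s^2$. In any other column, global entries have $M_{ij}<s^{-2}$, and hence $q_{ij}<1/s$. So $\mathbb E|J|\le 2n/s^2+n/s\le2n/s$.
- For each $(i,k)$, the sum of $\Delta_{ij}\sigma_j^k/q_{ij}$ over the kept entries of row $i$ is an unbiased estimate of the global part of $G_i(\sigma^k)$. Its variance is at most $\sum_j\Delta_{ij}^2/(sM_{ij})\le1/s$. The same holds for $G'$. So the expected absolute error, summed over both games and all $(i,k)$, is at most $2nl/\sqrt s$.

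By Markov's inequality, with probability at least $1/4$ there are at most $8sn$ kept entries, $|J|\le8n/s$, and the total error is at most $8nl/\sqrt s$. Fix such an outcome.

**Step 3: rounding and counting.** Round the following toward zero, to multiples of $s^{-2}$: the intercepts, the local coefficients, the coefficients of the kept entries, and $\sigma_j^k$ for $j\in J$.

For $z\in\{\pm1\}^{N_i}$, let $F_i^k(z)$ be the sum of the rounded intercept, the rounded local part at $z$, and the rounded estimate of the global part, clipped to $[-1,1]$. Define $F_i'^k(z)$ in the same way from $G'$.

In each game and market, rounding costs at most $2s^{-2}$ per kept entry and $s^{-2}$ per local entry or intercept. The total is at most $34nl/s\le nl/\sqrt s$. Clipping cannot increase the error. So there are numbers $E_i^k\ge0$ with $\sum_{i,k}E_i^k\le9nl/\sqrt s$ such that, for all $z$,
$$|G_i(\sigma^k[z])-F_i^k(z)|\le r_i+E_i^k,\qquad |G_i'(\sigma^k[z])-F_i'^k(z)|\le r_i+E_i^k. \tag{2}$$

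The *description* consists of the positions of the local and kept entries, all the rounded numbers, and the $\bar r_i$. It determines $N_i$, $F_i^k$ and $F_i'^k$. There are $O(sn)$ entries and intercepts, each taking $O(\log(ns))$ bits. The $\bar r_i$ take $O(n\log s)$ bits, and the rounded strategies take $O((n/s)\,l\log s)$ bits. Since $l\ge s^2\log n$, the total length is $O(nl\log s/s)$.

**Step 4: the template.** For each $(i,k)$, let $z_i^k$ maximize $|F_i^k(z)-F_i'^k(z)|$, with ties broken by a fixed rule. Call the maximum $g_i^k$. Let $\theta_i^k$ be the midpoint of the two values at $z_i^k$, and let $\omega_i^k$ be the sign of $F_i^k(z_i^k)-F_i'^k(z_i^k)$. Put
$$A=\{(i,k):\ g_i^k\ge2(\delta+3\varepsilon+\bar r_i)\}.$$
All of this depends only on the description. Let $\mathcal T_t$ consist of the objects that arise in this way and have $|A|\ge\varepsilon nl$. Step 3 gives the bound on $|\mathcal T_t|$.

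By (2), condition (1) holds at every pair in $A$ with $E_i^k\le\varepsilon$. The number of other pairs is at most $9nl/(\varepsilon\sqrt s)\le s^{-1/4}nl$.

It remains to show that $|A|\ge\varepsilon nl$. Suppose not. Since $g_i^k\le2$, the average of $g_i^k$ over all pairs is at most $2\varepsilon+2\delta+6\varepsilon+6\varepsilon$. By (2),
$$\frac1{nl}\sum_{i,k}\max_z\big|(G_i-G_i')(\sigma^k[z])\big|\le2\delta+14\varepsilon+4\varepsilon+\frac{18}{\sqrt s}\le2\delta+19\varepsilon. \tag{3}$$
The function inside the absolute value is affine in $z$. So the maximum is at least $|(G_i-G_i')(\sigma^k)|$, and (3) contradicts (a).

The maximum is also at least $|\Delta_{ij}-\Delta'_{ij}|$ for every $j\in N_i$. Under (b), all $\kappa_j\le K$, so every entry that is not local has $M_{ij}<1/K\le\varepsilon$. Thus (3) contradicts (b) as well. ∎

### 3.2 Random shifters expose every template

*Proof of Theorem 1.* Let $T=\lfloor(\log^*(l/\log n)-1)/4\rfloor$. Both distances are at most $2$. By enlarging $C$, we may therefore assume that $T$ exceeds any given constant depending on $f_0$ (and, for the second claim, on $\Lambda$). Passing from $K_t$ to $K_{t+1}$ takes at most three exponentiations. So $\log^*K_T\le4T$, which gives $l\ge K_T\log n$.

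Fix a template of level $t$, and write $K=K_t$, $s=s_t$. Call $(i,k)\in A$ a *witness* if
$$|\beta_i^k+\theta_i^k|<\varepsilon\qquad\text{and}\qquad(z_i^k)_j\,\beta_j^k>2\ \text{ for all }j\in N_i. \tag{4}$$
Each pair is a witness with probability at least $2\varepsilon f_0^{2K+1}$. Since $s=2^{2^K}$ and $K\ge1/\varepsilon$, the expected number of witnesses is at least
$$2\varepsilon^2f_0^{2K+1}nl\ge3s^{-1/4}nl.$$
Changing one shifter changes the number of witnesses by at most $K^2+1$. By the bounded differences inequality [20],
$$\Pr\big[\text{at most }s^{-1/4}nl\text{ witnesses}\big]\le\exp\!\left(-\frac{2(2s^{-1/4}nl)^2}{nl(K^2+1)^2}\right)\le\exp\!\left(-\frac{2nl}{K^4\sqrt s}\right). \tag{5}$$
Multiplying by $|\mathcal T_t|$ leaves at most $e^{-2nl/s}$. As $s\le\sqrt l$, the sum over all levels is at most $Te^{-2n\sqrt l}\le e^{-\sqrt l}$. From now on, assume that every template of every family $\mathcal T_t$ has more than $s_t^{-1/4}nl$ witnesses. This event depends only on the shifters.

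Suppose that $G,G'\in\mathcal S(\delta)$ satisfy (a) or (b). By Lemma 1, some template separates them at one of its witnesses $(i,k)$. By (4), each $j\in N_i$ has the strictly dominant action $(z_i^k)_j$ in market $k$. Hence $\sigma^k=\sigma^k[z_i^k]$. By (1) and (4), for all $\xi,\xi'\in[-\delta,\delta]$,
$$\omega_i^k\big(G_i(\sigma^k)+\beta_i^k+\xi\big)>0>\omega_i^k\big(G_i'(\sigma^k)+\beta_i^k+\xi'\big).$$
Consistency of $G$ now gives $\sigma_i^k=\omega_i^k$, while consistency of $G'$ gives $\sigma_i^k=-\omega_i^k$. This contradiction bounds the distances by $2\delta+20/T$. ∎

## 4 Can the observer do better?

Write $L=\log^* n$ and $p=\Pr[|\beta_i^k|<1/2]^2$. The construction in Section 4.1 uses only that $p>0$ and that the density of the shifters is bounded.

### 4.1 Equilibria that avoid indifference

**Theorem 2.** *Let $n$ be sufficiently large and put $\gamma=p/(30L)$. There are a game $G$, a set $V$ of $\lfloor n/2\rfloor$ players, and a rule selecting a pure Nash equilibrium $a(\beta)$ of $G+\beta$ for each $\beta$, such that*
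$$\Pr\big[\,|G_i(a(\beta))+\beta_i|\le\gamma\ \text{ for some }i\in V\,\big]\le\exp(-n^{1-2/L}).$$
*The gains of $G$ lie in $[-1/2,1/2]$, all $\Delta_{ij}\le0$, and no gain depends on the actions of the players in $V$.*

The rule works in stages. At each stage, the players of $V$ who are close to indifference are helped by rivals who stay out. Few players still need help afterwards. So the next stage can give each player many more helpers without disturbing the other players, and it fails exponentially less often.

*Proof.* **Helpers.** A *helper* $h$ has a partner $h'$. Their gains are $-\sigma_{h'}/2$ and $-\sigma_h/2$ respectively. This two-player game is a potential game, so it has a pure equilibrium for all shifters.

The pair is *free* if both shifters lie in $(-1/2,1/2)$, which has probability $p$. A free pair has the two equilibria $(+1,-1)$ and $(-1,+1)$, and we set $x_h^+=1$ and $x_h^-=-1$. For a pair that is not free, fix a pure equilibrium as a function of its two shifters, and let $x_h^+=x_h^-$ be the action of $h$ in it. Put $\bar x=\mathbb Ex_h^+$, so that $\mathbb Ex_h^-=\bar x-2p$.

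**The game.** There are $Q=3L$ stages. Stage $t$ has its own pool of $n_t=\lfloor2^{-t-2}n\rfloor$ helpers, each with a partner. These use fewer than $n/2$ players in total. Any remaining player outside $V$ has gain $0$.

Put $w=1/(4Q)$ and $R=\lceil n^{1/L}\rceil$, and define
$$D_1=\lceil\sqrt Q\rceil,\qquad D_{t+1}=\min\big(\lfloor e^{\sqrt{D_t}}\rfloor,\ RD_t\big).$$
For each $i\in V$ and each stage $t$, draw a list $H_t(i)$ of $D_t$ helpers from pool $t$, independently and uniformly, with replacement. Set
$$G_i(\sigma)=w\sum_{t=1}^Q\Big(\bar x-\frac1{D_t}\sum_{h\in H_t(i)}\sigma_h\Big).$$
This gain is at most $2Qw=1/2$ in absolute value.

**The selection rule.** Put $Y_0(i)=\beta_i$. Once $Y_t$ is defined, let
$$B_t=\{i\in V:\ |Y_t(i)|<\gamma(1+2^{-t})\}.$$
At stage $t\ge1$, a helper $h$ of pool $t$ plays $a_h=x_h^-$ if it appears in the list of some player in $B_{t-1}$. Otherwise it plays $a_h=x_h^+$. Its partner plays the corresponding equilibrium action. Then set
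$$Y_t(i)=Y_{t-1}(i)+w\Big(\bar x-\frac1{D_t}\sum_{h\in H_t(i)}a_h\Big).$$
After stage $Q$, all other players choose pure best responses. The result is a Nash equilibrium, and $Y_Q(i)=G_i(a)+\beta_i$. It suffices to show that $B_Q$ is empty with the stated probability.

**One stage.** Put
$$\eta_t=\frac{2p}5\,2^{-t},\qquad b_t=\frac p{640}\cdot\frac{4^{-t}n}{D_{t+1}},\qquad\pi_t=2\exp(-D_t\eta_t^2/8).$$
Note that $w\eta_t=\gamma2^{-t}$ and $2pw=5\gamma$. A player $i\in V$ lies outside $B_t$ in each of the following two cases.

- We have $i\notin B_{t-1}$, and the average action on $H_t(i)$ is within $\eta_t$ of $\bar x$. Then $|Y_t(i)|\ge\gamma(1+2^{1-t})-\gamma2^{-t}=\gamma(1+2^{-t})$.
- We have $i\in B_{t-1}$, and that average is within $\eta_t$ of $\bar x-2p$. Then $Y_t(i)>-2\gamma+5\gamma-\gamma/2>2\gamma$.

Let $\mathcal E_t$ be the event that the averages of $x_h^+$ and of $x_h^-$ over pool $t$ are both within $\eta_t/4$ of their means. Condition on all shifters and on the lists of the earlier stages. Suppose that $\mathcal E_t$ holds and that $|B_{t-1}|<b_{t-1}$.

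First reveal the stage-$t$ lists of the players in $B_{t-1}$, one at a time. Every helper on such a list plays $x_h^-$, whatever the other lists are. By Hoeffding's inequality, each of these players belongs to $B_t$ with conditional probability at most $\pi_t$.

The actions of the whole pool are now determined. Since $n_t\ge2^{-t-3}n$, their average differs from that of the $x_h^+$ by at most $2D_tb_{t-1}/n_t\le\eta_t/4$. It is therefore within $\eta_t/2$ of $\bar x$. Reveal the remaining lists one at a time. Again, each player belongs to $B_t$ with conditional probability at most $\pi_t$.

Thus $|B_t|$ is stochastically dominated by a binomial variable with parameters $n$ and $\pi_t$. Under the conditioning,
$$\Pr[|B_t|\ge b_t]\le(en\pi_t/b_t)^{b_t}. \tag{6}$$
The same bound holds unconditionally for $t=0$, with $\pi_0=4f_1\gamma$.

**Claim 1.** *For large $n$, we have $b_Q\le1$ and*
$$\sum_{t=0}^Q(en\pi_t/b_t)^{b_t}+\sum_{t=1}^Q\Pr[\mathcal E_t^c]\le\exp(-n^{1-2/L}).$$

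The claim is a calculation, given in Appendix A. Together with (6), it shows that $|B_Q|<b_Q\le1$ except with probability at most $\exp(-n^{1-2/L})$ over the lists and the shifters. Some fixed choice of the lists achieves this bound over the shifters alone. ∎

### 4.2 The rate is optimal

For $|\tau|\le\gamma$, let $G^\tau$ be the game of Theorem 2 with $\tau$ added to the intercept of every player in $V$.

**Corollary 1.** *Let $1\le l\le\exp(n^{1-3/L})$.*

*(a) There are selection rules for $G^\gamma$ and $G^{-\gamma}$ such that, even without perturbations, every estimator has error at least $\gamma/3$ in the distance $\rho$, with probability at least $1/2-o(1)$, under one of the two games.*

*(b) When the data come from Theorem 2, the diameter of $\mathcal S(\delta)$ is at least $2\delta+2\gamma/3$ with probability $1-o(1)$.*

*In particular, if also $l\ge\log^2n$, the worst-case diameter is $2\delta+\Theta(1/\log^* n)$.*

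*Proof.* In $G^\tau$, let the players outside $V$ follow the rule of Theorem 2, and let those in $V$ best respond. With probability at least $1-l\exp(-n^{1-2/L})=1-o(1)$, the observations are the same for all $|\tau|\le\gamma$. Also,
$$\rho(G^\gamma,G^{-\gamma})=2\gamma|V|/n\ge2\gamma/3.$$
This proves (a).

For (b), add $\delta$ to every intercept of $G^\gamma$, and subtract $\delta$ from every intercept of $G^{-\gamma}$. Both games lie in $\mathcal G_n$. On the same event, both are consistent, with perturbations $-\delta$ and $+\delta$ respectively.

The final statement follows from Theorem 1, since $\log^*(l/\log n)\ge L-1$. ∎

### 4.3 What happens outside this setting?

**Proposition 1.** *(a) If $l\le\frac12\log n$, the diameter can be at least $1-n^{-1/2}$, even for $\delta=0$.*

*(b) If $l\ge e^{Cn}$ for a suitable $C=C(f_0)$, then with probability $1-o(1)$ any two consistent games differ by at most $2\delta+2^{1-n}$, for every player and every profile.*

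**Proposition 2.** *There is a constant $c>0$ such that, for $\delta=0$ and $l\le e^{cn}$, each of the following occurs with probability $1-o(1)$ for some game and selection rule.*

*(a) The observations are pure Nash equilibria, and two consistent games differ by $p/10$ in one player's gain at every profile.*

*(b) The observations are correlated equilibria of two games in $\mathcal G_n$, and for $\lfloor n/2\rfloor$ players the expected gains in the two games differ by at least $p/60$ in every market.*

*Proof of Propositions 1 and 2.* See Appendix B.

## 5 Extensions

### 5.1 Random shocks with unknown distribution

Under Assumption 2, the term $2\delta$ cannot be removed from the diameter. Independent shocks carry no such cost, even when they are as large as the payoffs.

Suppose that the shifters are standard Gaussian and that $\sigma^k$ is a Nash equilibrium of $G+\beta^k+\zeta^k+\xi^k$. As before, $|\xi_i^k|\le\delta$, and $\delta=0$ is allowed. The unobserved $\zeta_i^k$ are independent of each other and of the shifters. For known constants $v,\mu>0$, they satisfy
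$$\mathbb E(\zeta_i^k)^2\le v,\qquad\min\big(\Pr[\zeta_i^k>-x],\ \Pr[\zeta_i^k<x]\big)\ge\tfrac12+\mu x\quad(0<x\le1).$$
Their distributions are otherwise unknown, and may differ across players and markets. Gaussian and logistic shocks are examples. Selection may depend on the shocks.

**Theorem 3.** *For $l>\log n$, there is an estimator $\hat G$ such that, for every $G\in\mathcal G_n$ and every selection rule, with probability at least $1-e^{-\sqrt l}$,*
$$\rho(\hat G,G)\le2\delta+\frac{C(v,\mu)}{\log^*(l/\log n)}.$$
*For every fixed law of i.i.d. shocks, the lower bound of Corollary 1(a) holds too, with $p$ computed from the law of $\beta_i^k+\zeta_i^k$.*

*Proof.* For the lower bound, reveal the shocks to the observer and apply Theorem 2 with $\beta+\zeta$ as the shifter.

For the upper bound, choose $T$ as in Theorem 1. Take a finite $\varepsilon$-net of $\mathcal G_n$ in the norm $\max_i\sup_\sigma|G_i(\sigma)|$, and let $G^0$ be a net point nearest to $G$. The observations are equilibria of $G^0+\beta^k+\zeta^k$ up to perturbations of size $\delta'=\delta+\varepsilon\le1$. Apply Lemma 1 with $\delta'$ in place of $\delta$.

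For a template of level $t$, define witnesses by (4), with the constant $2$ replaced by $K^2+2$. For Gaussian shifters and large $T$, each pair of $A$ is a witness with probability at least $e^{-K^6}$.

For $\nu\in\{\pm1\}$, call $(i,k)$ *$\nu$-benign* if $\nu\omega_i^k\zeta_i^k>-\varepsilon$ and $|\zeta_j^k|\le K^2$ for all $j\in N_i$. This event is independent of the shifters. By Chebyshev's inequality, its probability is at least
$$\tfrac12+\mu\varepsilon-2v/K^3\ge\tfrac12+\mu\varepsilon/2.$$
Let $Z_\nu$ be the number of $\nu$-benign witnesses minus half the number of witnesses. Then
$$\mathbb EZ_\nu\ge\tfrac12\mu\varepsilon^2e^{-K^6}nl\ge3s^{-1/4}nl.$$
Changing one pair $(\beta_j^k,\zeta_j^k)$ changes $Z_\nu$ by at most $K^2+1$. So the bound (5) and the union bound after it apply. With probability at least $1-e^{-\sqrt l}$, we have $Z_\nu>s^{-1/4}nl$ for all templates and both signs.

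The estimator holds one contest for each unordered pair of net points at distance more than $2\delta'+20\varepsilon$. It orders the pair arbitrarily and takes a template given by Lemma 1. The first game wins if a strict majority of the witnesses have $\sigma_i^k=\omega_i^k$. Otherwise the second wins. The estimator returns a net point that never loses, if there is one.

Suppose $G^0$ is the first game in a contest. Since $Z_{+1}>s^{-1/4}nl$, a strict majority of the witnesses are both $(+1)$-benign and separated. At each of them, the players in $N_i$ play $z_i^k$ by dominance. Player $i$'s total gain, multiplied by $\omega_i^k$, then exceeds
$$(\delta'+2\varepsilon)-\varepsilon-\varepsilon-\delta'=0.$$
So $G^0$ wins. If $G^0$ is the second game, the same argument with $\nu=-1$ shows that it wins.

Hence $\hat G$ exists, and it had no contest with $G^0$. This gives $\rho(\hat G,G)\le2\delta+23\varepsilon$. ∎

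### 5.2 Linearly parametrized games and a single market

**Theorem 4.** *Let $\mathcal F\subseteq\mathcal G_n$ be fixed in advance and contained in an affine subspace of dimension $d$, where $1\le d<nl$. For games in $\mathcal F$, the upper bounds on $\rho$ in Theorems 1 and 3 hold with $nl/d$ in place of $l/\log n$, and with failure probability $e^{-\sqrt{nl}}$.*

For fixed $d$, one market therefore gives error $2\delta+O(1/\log^* n)$. Corollary 1(a), which uses a one-parameter family, shows that the dependence on $n$ is optimal.

*Proof.* Choose $T$ as before from $nl/d$, so that $nl\ge K_Td$. By the usual volume bound, $\mathcal F$ has an $\varepsilon$-net of size at most $(5T)^d$. Passing to net points adds $\varepsilon$ to $\delta$ and changes distances by at most $2\varepsilon$. So it suffices to prove Lemma 1 for pairs of net points.

In Step 2, set $q_{ij}=1$ if $\kappa_j>s^2$, and $q_{ij}=1/s$ otherwise. The bound on $\mathbb E|J|$ is unchanged. Only entries with $M_{ij}<s^{-2}$ contribute to the variance, which is therefore at most $s\cdot s^{-2}\sum_j|\Delta_{ij}|\le1/s$. In place of the number of kept entries, bound the total absolute value of their coefficients. Its expectation is at most $2n$, so we may take it to be at most $8n$.

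In Step 3, round only the $\sigma_j^k$ with $j\in J$. This costs at most $8nl/s^2$ in total. The description now consists of the two net points, the set $J$, and the rounded strategies. Its length is
$$2d\log(5T)+O(n\log s/s)+O(nl\log s/s)=O(nl\log s/s).$$
Step 4 and the probabilistic arguments are unchanged, now using $s\le\sqrt{nl}$. ∎

**Remark 1.** Given the net, the estimator of Theorem 3 for $\mathcal F$ runs in expected time $(5T)^{2d}\,\mathrm{poly}(n,l)$. The sampling in Step 2 succeeds with probability at least $1/4$, its success can be checked, and each pair $(i,k)$ has at most $2^{2K}\le nl$ patterns.

### 5.3 More than two actions

Let each player have a fixed number $m$ of actions, with polymatrix payoffs $u_{i,a}$ satisfying $|u_{i,a}-u_{i,b}|\le1$. Each action has its own shifter $\beta_{i,a}^k$, and these satisfy Assumption 1. The perturbations change each payoff difference by at most $\delta$.

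**Theorem 5.** *The bound on $\rho$ in Theorem 1 holds for $G_i=u_{i,a}-u_{i,b}$, simultaneously for all pairs of actions $a\ne b$, with $C$ depending on $f_0$ and $m$.*

*Proof.* Fix $a,b$ and write $G_i(\sigma)=\alpha_i+\sum_j\langle\Delta_{ij},\sigma_j\rangle$, where $\sigma_j$ is now a probability vector. Move constants into $\alpha_i$ so that the largest and smallest coordinates of each $\Delta_{ij}\in\mathbb R^m$ sum to zero. Then $|\alpha_i|+\sum_j\|\Delta_{ij}\|_\infty\le1$.

The proof of Lemma 1 under (a) applies with $\|\Delta_{ij}\|_\infty$ in place of $|\Delta_{ij}|$ and with patterns in $[m]^{N_i}$. Rounding errors and description lengths grow by a factor of at most $m$.

Call $(i,k)$ a witness if the following hold in market $k$.

- For each $j\in N_i$, the shifter of action $(z_i^k)_j$ exceeds $1$, and $j$'s other shifters are below $-1$.
- Player $i$'s shifters for $a$ and $b$ are positive, and her other shifters are below $-2$.
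- We have $|\beta_{i,a}^k-\beta_{i,b}^k+\theta_i^k|<\varepsilon$.

Restricting $\beta_{i,b}^k$ to $[5/4,7/4]$ shows that this has probability at least $\varepsilon f_0^{m(2K+1)}$. So the counting in Section 3.2 applies, with an extra union bound over $a,b$.

At a separated witness, the players in $N_i$ play $z_i^k$, and all of $i$'s actions other than $a,b$ are strictly dominated. One game then requires $i$ to play $a$, and the other requires her to play $b$. They cannot both be consistent. ∎

## Appendix A. Proof of Claim 1

Both $D_1$ and $R$ tend to infinity with $n$. For large $D$, the increasing map $\phi(D)=\lfloor e^{\sqrt D}\rfloor$ satisfies $\phi(D)\ge16D$ and $\phi(\phi(D))\ge2^D$. In particular, $D_t\ge16^{t-1}D_1$.

Each of the $3L$ steps from $D_1$ to $D_{Q+1}$ either multiplies by $R$ or applies $\phi$. If at least $L$ steps multiply by $R$, then $D_{Q+1}\ge R^L\ge n$. Otherwise at least $2L$ steps apply $\phi$. Then $D_{Q+1}$ is at least a tower of $L$ twos, which is at least $n$. In both cases $b_Q\le1$.

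For $t=0$, we have $en\pi_0/b_0=O(D_1/L)=O(L^{-1/2})$. So for large $n$, the first term of the sum is at most $e^{-b_0}=\exp(-pn/(640D_1))$.

For $t\ge1$, put $y_t=D_t\eta_t^2/8=p^24^{-t}D_t/50$. Since $4^t\le4\sqrt{D_t/D_1}$, we have $y_t\ge p^2\sqrt{D_1D_t}/200$. Using $D_{t+1}\le e^{\sqrt{D_t}}$, we get, for large $n$ and all $t$,
$$\frac{en\pi_t}{b_t}=\frac{1280e}p\,4^tD_{t+1}e^{-y_t}\le\frac{5120e}p\sqrt{D_t}\;e^{\sqrt{D_t}-y_t}\le e^{-y_t/2}.$$
Using $D_{t+1}\le RD_t$, the $t$-th term is therefore at most
$$\exp(-b_ty_t/2)=\exp\!\left(-\frac{p^3}{64000}\,16^{-t}\,\frac{nD_t}{D_{t+1}}\right)\le\exp\!\left(-\frac{p^3}{64000}\,16^{-Q}\,\frac nR\right).$$
Finally, Hoeffding's inequality gives $\Pr[\mathcal E_t^c]\le4\exp(-n_t\eta_t^2/32)\le4\exp(-p^28^{-Q}n/1600)$.

The whole sum is thus at most $(5Q+1)\exp(-c\,16^{-Q}n/R)$, for some $c=c(p)>0$. We have $R\le2n^{1/L}$. Since $L^2=o(\log n)$, we also have $16^Q=n^{o(1/L)}$. So the sum is at most $\exp(-n^{1-2/L})$ for large $n$. ∎

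## Appendix B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) Take $G=0$, so that $\sigma_i^k$ is the sign of $\beta_i^k$. There are at most $\sqrt n$ possible sequences of $l$ actions. So all but at most $\sqrt n$ players $i$ share their sequence with another player $j(i)$. Give these players the gain $G_i'(\sigma)=\sigma_{j(i)}$, and the others gain $0$. Then $G'$ is consistent and $\rho(G,G')\ge1-n^{-1/2}$.

(b) Divide $[-1,1]$ into intervals of length $2^{-n}$. Fix a player $i$, a pure profile $z$ of her rivals, and one of the intervals $I$. With probability at least $(f_0/2)^n$, a given market has $-\beta_i\in I$ and $z_j\beta_j>2$ for all $j\ne i$. There are $n4^n$ triples $(i,z,I)$. For $l\ge e^{Cn}$, all of them occur with probability $1-o(1)$.

If $|G_i(z)-G_i'(z)|>2\delta+2^{1-n}$, then some interval lies between the two values, at distance more than $\delta$ from each. In the corresponding market, the two games require opposite actions of $i$, so they are not both consistent. The bound extends to mixed profiles by linearity. ∎

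*Proof of Proposition 2.* Use one pool of $\lfloor n/4\rfloor$ helpers with their partners, as in Theorem 2. Let $u(\sigma)$ be $\bar x-p$ minus the average action of the helpers, so that $|u|\le2$.

Let $u_{\rm hi}$ be the value of $u$ when all helpers play $x_h^-$, and $u_{\rm lo}$ its value when all play $x_h^+$. By Hoeffding's inequality, for $l\le e^{cn}$, with probability $1-o(1)$ every market has
$$|u_{\rm hi}-p|\le p/10,\qquad|u_{\rm lo}+p|\le p/10.$$
Players not mentioned below have gain $0$ and play a fixed best response.

(a) Give one further player the gain $u/8$. Select the high state when her shifter is nonnegative, and the low state otherwise. She is always at least $9p/80>p/10$ from indifference. So adding $p/10$ to her intercept preserves consistency.

(b) Give $\lfloor n/2\rfloor$ further players the gain $G_i=u/8$. Toss a fair public coin between the high and low states, and let these players best respond. This mixture of two Nash equilibria is a correlated equilibrium of $G+\beta$.

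Let $G'$ differ from $G$ only in that $G_i'=u/4+p/32$ for these players. Their expected gain in $G'$ is $(u_{\rm hi}+u_{\rm lo})/8+p/32$, which lies in $[0,p/10]$. We check that each is willing to follow her recommendation in $G'+\beta$.

- Suppose she enters only in the high state. Then $G_i'\ge G_i$ in that state and $G_i'\le G_i$ in the other, so both recommendations remain optimal.
- Suppose she always enters. Then $\beta_i\ge-u_{\rm lo}/8>0$, so entering remains optimal.
- Suppose she never enters. Then $\beta_i\le-u_{\rm hi}/8<-p/10$, so staying out remains optimal.

The observation is therefore also a correlated equilibrium of $G'+\beta$. The expected gains in the two games differ by
$$\frac{u_{\rm hi}+u_{\rm lo}}{16}+\frac p{32}\ge\frac p{32}-\frac p{80}>\frac p{60}.\qquad∎$$
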